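# Minimizing Envy with Individual Payments and Few Agent Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who divide indivisible goods can reduce envy by paying one another, as far as their budgets allow. For additive valuations, the minimum envy lies between $0$ and $v_{\max}$, the largest value of a single good, and in general it is NP-hard to tell these extremes apart. We show that it can be approximated within $\varepsilon v_{\max}$ in polynomial time, for every fixed $\varepsilon>0$, if the numbers of distinct valuations and of distinct budgets above $v_{\max}$ are fixed. Budgets are respected exactly, the goods are arbitrary, and the multiplicities of agents and goods may be given in binary. If the numbers of agent types (valuation–budget pairs) and good types are both fixed, the running time is also polynomial in $1/\varepsilon$. We further determine which fixed numbers of types allow exact envy-freeness to be decided under this encoding. The problem is polynomial-time solvable with one agent type or one good type, and NP-complete with two of each. Without payments, it is NP-complete with two agent types and three good types.

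## 1 Introduction

An allocation is *envy-free* if nobody would rather have someone else's share. Indivisible goods often admit no such allocation, and money is a standard remedy. Bredereck, Deltl, Inamdar, Jain, and Pandey [4] recently studied the case in which the money must come from the agents themselves, each of whom has a limited budget. They call the existence problem EFA-IP. Zero budgets give classical envy-freeness, and equal budgets give the minimum subsidy problem of Halpern and Shah [13].

As EFA-IP is NP-hard, they turn to populations made up of a few types. For fixed numbers of valuations and good types, and integral payments, their algorithm is polynomial in the number of agents, the number of goods, and the largest budget. For explicitly listed instances, this answers a question of Nguyen and Rothe [20]. They leave the case of binary multiplicities open.

We ask how much few agent types help when the goods are arbitrary and the multiplicities are large. Exact answers are then out of reach even for identical agents, so we minimize the maximum envy. Envy at most $v_{\max}$ is always attainable [17], and the optimum can be zero. The meaningful goal is therefore an additive error of $\varepsilon v_{\max}$. This is a demanding goal: a bundle may contain exponentially many goods, yet its value must be controlled to within a fraction of one good.

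**Related work.** The closest positive results concern a single valuation or a fixed number of agents. Buchem, Rohwedder, Vredeveld, and Wiese [6] give approximation schemes with error $\varepsilon v_{\max}$ for load balancing on identical machines, including envy minimization, with explicitly listed inputs. Caragiannis and Ioannidis [7] approximate the minimum subsidy additively when the number of agents is constant. We know of no such scheme for arbitrarily many agents with two valuations.

Welfare objectives admit multiplicative schemes for few types. See Jansen and Maack [14] and, for binary multiplicities, Nguyen and Elbassioni [19]. Their error grows with the value of a bundle, so it can far exceed $v_{\max}$.

Among exact algorithms, Goemans and Rothvoss [11] solve high-multiplicity bin packing in polynomial time for a fixed number of item types, and Koana and Kumabe [15] prove fixed-parameter tractability. The former method also maximizes egalitarian welfare when the numbers of agent and good types are fixed (see [19]). Dementiev, Pribytkov, and Sagunov [8] decide envy-freeness for $n$ agents and $m$ items of three types in time $(nm)^{O(\sqrt n)}$.

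**Our contributions.** Our main result (Theorem 7) is an approximation scheme with error $\varepsilon v_{\max}$ for any fixed number of valuations. It allows arbitrary goods, binary multiplicities, arbitrary individual budgets up to $v_{\max}$, and a fixed number of distinct larger budgets. For comparison, an envy-free outcome always exists once every budget reaches $v_{\max}$ [4]. The scheme is fully polynomial when the numbers $\tau$ of agent types and $\lambda$ of good types are fixed.

As a consequence, for a fixed number of valuations we compute exactly envy-free outcomes whose average subsidy is within $\varepsilon v_{\max}$ of the minimum (Corollary 15).

We also classify the exact problem with binary multiplicities for every fixed pair $(\tau,\lambda)$ (Theorem 3). In contrast to bin packing, it is NP-complete already for $\tau=\lambda=2$. Table 1 collects the results.

| Fixed | Deciding EFA-IP | Minimum envy within $\varepsilon v_{\max}$ |
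|---|---|---|
| nothing | NP-hard [4] | NP-hard for every $\varepsilon<1$ (Remark 1) |
| $\tau$ | NP-hard [4] | **polynomial for fixed $\varepsilon$** (Thm. 7a) |
| $\tau$ and $\lambda$ | **in P if $\min(\tau,\lambda)=1$, otherwise NP-complete** (Thm. 3) | **polynomial, also in $1/\varepsilon$** (Thm. 7b) |

*Table 1: All numbers are encoded in binary. An agent type specifies a valuation and a budget.*

## 2 Preliminaries

There are $\lambda$ *good types* with supply vector $\mathbf m\in\mathbb N^\lambda$, and $m=\sum_j m_j$ goods in total. The $n$ agents are partitioned into *agent types* $A_1,\dots,A_\tau$. The $n_t\ge1$ agents of type $t$ share an additive valuation, written as a row vector $v_t\in\mathbb N^\lambda$, and a budget $b_t\in\mathbb N$. Unlike in [4], the budget is part of the type. We write $v_a$ and $b_a$ for the data of agent $a$, and $v_{\max}\ge1$ for the largest entry of any valuation. All numbers are encoded in binary, and $L$ denotes the input length.

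An *allocation* consists of bundles $x_a\in\mathbb N^\lambda$ with $\sum_a x_a=\mathbf m$. An *outcome* adds a payment $p_a\in\mathbb R$ received by each agent. It is *budget-feasible* if $\sum_a p_a=0$ and $p_a\ge-b_a$ for all $a$. Its *envy* is
$$\max_{a,a'}\big[(v_ax_{a'}+p_{a'})-(v_ax_a+p_a)\big]\ \ge 0,$$
and it is *envy-free* if this is zero. Let $\mathrm{OPT}$ be the least envy of a budget-feasible outcome. Our algorithms output a list of (type, bundle, payment) triples with multiplicities.

**Problem 1** (EFA-IP).
**Input:** A supply vector $\mathbf m$ and agent types $(n_t,v_t,b_t)$ for $t=1,\dots,\tau$.
**Question:** Is $\mathrm{OPT}=0$?

The *minimum subsidy* $S^*$ is the least value of $\sum_a p_a$ over envy-free outcomes with $p\ge0$. If all budgets equal $b$, shifting all payments by a constant shows that $\mathrm{OPT}=0$ if and only if $S^*\le nb$.

We use the following form of a theorem of Goemans and Rothvoss.

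**Proposition 1** ([11]). *Fix $d$ and $k$. Let rational polytopes $P_1,\dots,P_k\subset\mathbb R^d$, binary-encoded numbers $n_1,\dots,n_k$, and a rational polyhedron $Q\subseteq\mathbb R^{dk}$ be given. In polynomial time, one can choose $n_i$ integer points of each $P_i$, with repetition, whose sums $y_i$ satisfy $(y_1,\dots,y_k)\in Q$, or report that this is impossible. The points are returned with multiplicities.*

Their theorem finds, in fixed dimension, a sum of integer points of one polytope that lies in a given polyhedron. To obtain the form above, place each $P_i$ in its own block of coordinates, append the $i$-th unit vector, and take the convex hull.

## 3 Exact Solutions

### 3.1 Averaging within a type

A *mixing* of an outcome replaces each agent's pair $(x_a,p_a)$ by a convex combination of pairs held by her type, leaving $\sum_a x_a$ and $\sum_a p_a$ unchanged. The new bundles may be fractional. Mixing preserves budget-feasibility and does not increase envy.

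Suppose that the good types are partitioned into $K$ *classes*. Let $Cx\in\mathbb R^K$ list the amount of each class in $x$; we call its entries the *class counts*. A *semi-integral allocation* consists of nonnegative rational bundles with sum $\mathbf m$ and integral class counts. This is a multidimensional version of the slot relaxation of [6]. The next lemma uses the parity argument of Eisenbrand and Shmonin [10].

**Lemma 2.** *Every outcome has a semi-integral mixing in which each agent type holds at most $2^K$ distinct pairs. In particular, it has an integral mixing with at most $2^\lambda$ pairs per type.*

*Proof.* While two agents of one type have count vectors that differ but are congruent modulo $2$, give both the midpoint of their pairs. The counts stay integral and $\sum_a\|Cx_a\|_2^2$ decreases, so the process ends. Then average the pairs of all agents with the same type and count vector. For the second claim, let each good type be its own class. ∎

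### 3.2 The role of the numbers of types

**Theorem 3.** *Fix $\tau,\lambda\ge1$, and consider binary-encoded instances with at most $\tau$ agent types and at most $\lambda$ good types.*

*(a) EFA-IP is in P if $\tau=1$ or $\lambda=1$. Otherwise it is NP-complete, even with equal budgets.*

*(b) Restricted to zero budgets and nonzero valuation vectors, EFA-IP is in P if $\tau=1$ or $\lambda\le2$. Otherwise it is NP-complete.*

We first treat the tractable cases.

**Lemma 4.** *The polynomial-time claims of Theorem 3 hold.*

*Proof.* In an envy-free outcome, agents of the same type have equal utility. If $\tau=1$, this utility is $v_1\mathbf m/n$, as observed in [4]. We then need $n$ integer points of $\{x: 0\le x\le\mathbf m,\ v_1x\le v_1\mathbf m/n+b_1\}$ with sum $\mathbf m$, and Proposition 1 applies.

In the other cases, the pairs held by type $t$ lie in an arithmetic progression with known step $(g_t,-v_tg_t)$. For $\lambda=1$ we take $g_t=1$. For $\lambda=2$ with zero budgets, $g_t$ is a primitive integer vector with $v_tg_t=0$.

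If two agents of a type are at least two steps apart, move each one step toward the other. This is a mixing, and it decreases the sum of squared positions. We may thus assume that $n_t-k_t\ge1$ agents hold a pair $(x_t,p_t)$ and the other $k_t$ hold the next pair. Guess which $k_t$ are positive. All constraints are now linear in the integer variables $x_t,k_t$ and the real variables $p_t$. Mixed integer programs with a fixed number of integer variables are solvable in polynomial time [16]. ∎

For hardness, we use an auxiliary arithmetic problem.

**Problem 2** (Product in Range).
**Input:** Positive integers $U,c,P,Q$ with $cU\le P\le Q\le 2P$.
**Question:** Are there positive integers $\alpha\le U$ and $y\le 2c$ with $P\le\alpha y\le Q$?

**Lemma 5.** *Product in Range is NP-hard.*

*Proof.* Manders and Adleman [18] proved that, given positive integers $r,k,g$, it is NP-hard to decide whether $\ell^2\equiv r\pmod k$ for some integer $0\le\ell\le g$. Put $H=g^3+rg$, $D=4kH$, and $F=(D^3-rD)/k=4H(D^2-r)$. Define
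$$U=D+g,\qquad c=H(2D+2g+1),\qquad P=F-H,\qquad Q=F+H.$$
We have $D\ge8$ and $\max(r,g+1)\le H\le D/4$. Moreover,
$$2kc=D\,(D+g+\tfrac12),\qquad kP=D^3-rD-\tfrac14D\ \ge\ D^3-\tfrac12D^2.$$
Hence $kcU\le\frac{25}{32}D^3\le kP$. Also $Q\le2P$, because $F\ge3H$. So the instance is valid.

For $\varphi(\ell)=D^2-D\ell+\ell^2-r$, we have the identity
$$(D+\ell)\,\varphi(\ell)=kF+\ell^3-r\ell,$$
and $|\ell^3-r\ell|\le H$ whenever $|\ell|\le g$.

($\Rightarrow$) If $\ell$ solves the congruence, take $\alpha=D+\ell\le U$ and the integer $y=\varphi(\ell)/k\le D^2/k\le2c$. The identity gives $|\alpha y-F|\le H$.

($\Leftarrow$) Let $(\alpha,y)$ be a solution. If $\alpha\le D-g-1$, then
$$k\alpha y\le D(D-g-1)(D+g+\tfrac12)<D^3-\tfrac12D^2\le kP,$$
which is impossible. Thus $\alpha=D+\ell$ with $|\ell|\le g$. The identity gives $\alpha\,|ky-\varphi(\ell)|\le(k+1)H\le D/2<\alpha$. Therefore $\varphi(\ell)=ky$, and $|\ell|$ solves the congruence. ∎

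Given an instance of Product in Range, put
$$R=3U+3,\qquad N=6cR+2P+Q+1,\qquad S=Nc-2P+Q.$$
Create $n_1=2N+4c$ agents of type 1 and $n_2=N$ agents of type 2. There are $m=nR-c$ goods. Of these, $n_1(R-1)-2P-Q$ are *red* and the rest are *blue*. A blue good is worth $N$ to everybody. A red good is worth $N+1$ to type 1 and $N-1$ to type 2.

**Lemma 6.** *A yes-instance of Product in Range yields an envy-free outcome with nonnegative integer payments of total exactly $S$. Conversely, $S^*\le S$ implies a yes-instance.*

*Proof.* We first set up notation for both directions. Suppose that agent $a$ holds $R-d_a$ goods, $r_a$ of them red, where $\sum_a d_a=c$. Suppose also that all agents of type 1 have utility $NR+\xi$ and all agents of type 2 have utility $NR-\beta$. This means that
$$p_a=Nd_a-(r_a-\xi)\quad(a\in A_1),\qquad p_a=Nd_a-(\beta-r_a)\quad(a\in A_2).$$
Put $\alpha=R-1-\xi$, $\nu_1=\sum_{a\in A_1}(r_a-\xi)$, and $\nu_2=\sum_{a\in A_2}(\beta-r_a)$. Then
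$$\textstyle\sum_a p_a=Nc-\nu_1-\nu_2.\tag{1}$$
The number of red goods is correct if and only if
$$\nu_1-\nu_2=N(2\alpha-\beta)+4c\alpha-2P-Q.\tag{2}$$
The two types' values for the bundle of $a$ differ by $2r_a$. Hence envy-freeness is equivalent to
$$r_a\ge\tfrac{\xi+\beta}2\quad(a\in A_1),\qquad r_a\le\tfrac{\xi+\beta}2\quad(a\in A_2).\tag{3}$$

($\Rightarrow$) Let $(\alpha,y)$ be a solution. Since $cU\le P$, the number $\mu=2c-y$ lies in $[0,c]$. Put $\beta=2\alpha$ and $\xi=R-1-\alpha\ge\beta+2$, and use the following outcome.

| Type | Number of agents | Goods each | Red goods each | Payment |
|---|---|---|---|---|
| 1 | $\mu$ | $R-1$ | $R-1$ | $N-\alpha$ |
| 1 | $Q-\alpha y$ | $R$ | $\xi-1$ | $1$ |
| 1 | all others | $R$ | $\xi$ | $0$ |
| 2 | $c-\mu$ | $R-1$ | $0$ | $N-2\alpha$ |
| 2 | $2(\alpha y-P)$ | $R$ | $\beta+1$ | $1$ |
| 2 | all others | $R$ | $\beta$ | $0$ |

By the choice of $N$, there are enough agents and the payments are nonnegative. We get $\nu_1=2c\alpha-Q$ and $\nu_2=2P-2c\alpha$. Thus (2) holds and the total in (1) is $S$. Condition (3) follows from $\xi\ge\beta+2$.

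($\Leftarrow$) Take an envy-free outcome with $p\ge0$ and total at most $S$. The envy constraints bound payment differences by integers, so we may round all payments down. The notation above then applies with integers $\xi$ and $\beta$.

The total utility is at most $(N+1)m+S\le n(N+1)R$. If someone held more than $R$ goods, every utility would be at least $(N-1)(R+1)>(N+1)R$. Hence $d_a\ge0$ for all $a$. Call $a$ *full* if $d_a=0$ and *short* otherwise. At most $c$ agents are short, so both types have full agents.

Full agents of type 1 satisfy $r_a\le\xi$, and full agents of type 2 satisfy $r_a\ge\beta$. Consequently $\xi\ge0$ and $\beta\le R$, and (3) gives $\beta\le\xi$. Only short agents contribute positively to $\nu_1$ or $\nu_2$, each at most $R$. By (1),
$$\nu_1+\nu_2\ge2P-Q\ge0.\tag{4}$$
It follows that $|\nu_1|,|\nu_2|\le cR<N$. Now $\xi>R$ would give $\nu_1\le-n_1$, and $\beta<0$ would give $\nu_2\le-n_2$. So $0\le\beta\le\xi\le R$ and $|\alpha|\le R$.

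Equation (2) now yields $N|2\alpha-\beta|\le6cR+2P+Q<N$, and therefore $\beta=2\alpha$. From $0\le\beta\le\xi$ we get $0\le\alpha\le U$.

Let $\mu$ be the number of short agents of type 1. Each contributes at most $\alpha$ to $\nu_1$. At most $c-\mu$ agents of type 2 are short, and each contributes at most $2\alpha$ to $\nu_2$. Adding (2) to (4), and subtracting it from (4), we obtain
$$2c\alpha-Q\le\nu_1\le\mu\alpha,\qquad 2P-2c\alpha\le\nu_2\le2(c-\mu)\alpha.$$
For $y=2c-\mu$, these inequalities give $P\le\alpha y\le Q$. In particular, $\alpha>0$. ∎

*Proof of Theorem 3.* Lemma 4 covers the tractable cases. By Lemma 2, a yes-instance has a certificate consisting of at most $\tau2^\lambda$ bundles with multiplicities. Suitable payments can be found by linear programming, so the problem is in NP.

For hardness in (a), multiply all values in Lemma 6 by $n$ and give everybody budget $S$. The result is a yes-instance exactly when the unscaled instance has $S^*\le S$.

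For hardness in (b), keep the values, set all budgets to zero, and add $S$ goods worth $1$ to everybody. Envy-free allocations then correspond to envy-free outcomes with nonnegative integer payments of total $S$. In both cases, Lemmas 5 and 6 complete the proof. ∎

## 4 Approximation Algorithms

We now prove our main result.

**Theorem 7.** *Given a binary-encoded instance and $\varepsilon>0$, a budget-feasible outcome with envy at most $\mathrm{OPT}+\varepsilon v_{\max}$ can be computed*

*(a) in time polynomial in $L$, if $\varepsilon$, the number of distinct valuations, and the number of distinct budgets above $v_{\max}$ are fixed;*

*(b) in time polynomial in $L$ and $1/\varepsilon$, if $\tau$ and $\lambda$ are fixed.*

We first eliminate payments and then handle few good types. Finally, we reduce arbitrary goods to few good types. Throughout, we may assume that $1/\varepsilon\ge2$ is an integer.

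### 4.1 Removing the payments

An *offset instance* has a rational valuation matrix $V\in[0,1]^{\tau\times\lambda}$ with rows $v_t$, and a rational *offset* $b_t$ for each agent type. The envy of an allocation is defined as
$$\max_{s,t}\Big[\max_{a\in A_t}(v_sx_a-b_t)-\min_{a\in A_s}(v_sx_a-b_s)\Big].$$
We write $\mathrm{opt}$ for its minimum over integral allocations, and call $Vx_a$ the *value vector* of $a$. The definition immediately gives the following property.

$(\star)$ If every agent's new value vector lies within $\ell_\infty$-distance $\rho$ of the convex hull of her type's old value vectors, then envy grows by at most $2\rho$.

Given an instance of EFA-IP, divide all values and budgets by $v_{\max}$ and use the scaled budgets as offsets. Each offset is a multiple of $\gamma=\varepsilon/v_{\max}$. Add a good type consisting of $\sum_a b_a/\gamma$ *coins*, each worth $\gamma$ to everybody.

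**Lemma 8.** *An allocation of this offset instance with envy $e$ yields a budget-feasible outcome of the original instance with envy $e\,v_{\max}$. Moreover, $\mathrm{opt}\le\mathrm{OPT}/v_{\max}+2\varepsilon$.*

*Proof.* We work in scaled units. If agent $a$ holds $k_a$ coins, set $p_a=\gamma k_a-b_a$. This is an envy-preserving bijection onto the budget-feasible outcomes whose payments are multiples of $\gamma$. The payments of an optimal outcome can be rounded up or down to multiples of $\gamma$ so that their sum stays zero. This respects the budgets and adds at most $2\gamma\le2\varepsilon$ envy. ∎

### 4.2 When there are $\tau$ agent types and $\lambda$ good types

If the utilities of all types were known, Proposition 1 would apply directly. However, there are exponentially many candidates, even at precision $\varepsilon$. We therefore describe the bundles of each type relative to an unknown *anchor*. An exchange argument shows that it suffices to know the extent of the bundles around the anchor up to a small relative error.

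**Lemma 9.** *For offset instances with fixed $\tau$ and $\lambda$, an allocation with envy at most $\mathrm{opt}+5\varepsilon$ can be computed in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* Put $J=2^\lambda$, $q=\lambda J/\varepsilon$, and $\eta=1/(2Jq^\lambda)$. Let
$$\Gamma=\{h2^i:\ h,i\in\mathbb N,\ h\le2/\eta\}\cap[0,m/\varepsilon].$$
This set has polynomial size. Discarding low-order binary digits maps every integer $w\in[0,m/\varepsilon]$ to some $\tilde w\in\Gamma$ with $(1-\eta)w\le\tilde w\le w$.

For each type $t$, guess a vector $\rho_t\in\Gamma^\lambda$ and numbers $\sigma_{t,0},\dots,\sigma_{t,\tau}\in\{\varepsilon(w+1):w\in\Gamma\}$. Define
$$P_t=\{d:\ -\rho_t\le d\le\mathbf m,\ \ -v_td\le\sigma_{t,0},\ \ v_sd\le\sigma_{t,s}\text{ for }s=1,\dots,\tau\}.$$
Given a target $e$, we look for integer anchors $z_t$ with $\rho_t\le z_t\le\mathbf m$, and integer points $d_a\in P_t$ for $a\in A_t$, such that
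$$\sum_t n_tz_t+\sum_a d_a=\mathbf m,\qquad v_s(z_t-z_s)+\sigma_{t,s}+\sigma_{s,0}+b_s-b_t\le e\quad\text{for all }s,t.\tag{5}$$
This is an instance of Proposition 1 with $2\tau$ polytopes. Any solution gives an allocation $x_a=z_t+d_a\ge0$ with envy at most $e$. By binary search, we find the least multiple $e$ of $\varepsilon$ for which some guess succeeds.

**Correctness.** It suffices to show that some guess succeeds for every $e\ge\mathrm{opt}+4\varepsilon$. By Lemma 2, there is an optimal allocation with at most $J$ distinct bundles per type. Let $z_t$ be a most frequent bundle of type $t$, and put $d_a=x_a-z_t$ for $a\in A_t$. Let $D_t$ be the convex hull of these differences; it contains $0$. Define
$$\sigma^*_{t,0}=\max_{d\in D_t}(-v_td),\qquad\sigma^*_{t,s}=\max_{d\in D_t}v_sd.$$
These numbers lie in $[0,m]$. With $\sigma^*$ in place of $\sigma$, the inequalities in (5) hold for $e=\mathrm{opt}$.

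Consider the guess $\rho_t=\tilde z_t$, taken coordinatewise, and $\sigma_{t,i}=\varepsilon(\tilde w+1)$ for $w=\lceil\sigma^*_{t,i}/\varepsilon\rceil$. Then
$$(1-\eta)\sigma^*_{t,i}+\varepsilon\ \le\ \sigma_{t,i}\ \le\ \sigma^*_{t,i}+2\varepsilon.\tag{6}$$
So (5) holds for $e\ge\mathrm{opt}+4\varepsilon$. It remains to move the differences into $P_t$ without changing their sum.

At least $n_t/J$ agents of type $t$ hold $z_t$. Assign every other agent of this type to one of these holders, with at most $J$ agents per holder. For each assigned agent $a$, Dirichlet's simultaneous approximation theorem gives an integer $1\le h\le q^\lambda$ and a vector $g_a\in\mathbb Z^\lambda$ with $\|h\eta d_a-g_a\|_\infty\le1/q$. Thus $g_a$ is within $1/q$ of $\theta_ad_a$ for some $\theta_a\in[\eta,\frac1{2J}]$. Subtract $g_a$ from the difference of $a$ and add it to the difference of her holder.

The new difference of $a$ is within $1/q$ of $(1-\theta_a)d_a$. The new difference of a holder is within $J/q$ of a sum $\sum\theta_ad_a$ with $\sum\theta_a\le\frac12$. Hence every new difference $d'$ is an integer vector within distance $J/q=\varepsilon/\lambda<1$ of $(1-\eta)D_t$.

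Every point of $(1-\eta)D_t$ is at least $-(1-\eta)z_t\ge-\rho_t$, so integrality gives $d'\ge-\rho_t$. The new bundles are therefore nonnegative, which also implies $d'\le\mathbf m$. Finally, an error of $\varepsilon/\lambda$ per coordinate changes each value by at most $\varepsilon$. By (6), $d'\in P_t$.

**Running time.** There are at most $|\Gamma|^{\tau(\lambda+\tau+1)}$ guesses, and each takes polynomial time. ∎

### 4.3 When the number of good types is unbounded

**Lemma 10.** *For offset instances with fixed $\tau$ and $\varepsilon$, an allocation with envy at most $\mathrm{opt}+21\varepsilon$ can be computed in polynomial time.*

The main step is to round semi-integral allocations with an error that depends neither on the number of agents nor on the sizes of the bundles. Say that a partition into classes has *width* $\delta$ if the columns of $V$ in each class lie in an axis-parallel cube of side $\delta$. Subtracting the centers of the cubes shows that
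$$Cz=0\quad\Longrightarrow\quad\|Vz\|_\infty\le\tfrac{\delta}{2}\|z\|_1.\tag{7}$$

Our first tool is an iterated rounding in the style of Beck and Fiala [3]. The error of a bundle depends only on its position in a list.

**Lemma 11.** *Let the classes have width $\delta$. Let $Y^1,\dots,Y^r$ be nonnegative rational vectors with integral class counts and an integral sum. In polynomial time, one can find nonnegative integer vectors $\hat Y^1,\dots,\hat Y^r$ with the same sum such that $C\hat Y^k=CY^k$ and $\|V(\hat Y^k-Y^k)\|_\infty\le k\tau\delta$ for all $k$.*

*Proof.* Form a bipartite graph with a node for each good type $j$ and a node $(k,c)$ for each index $k$ and class $c$. The variable $Y^k_j$ is an edge from $j$ to $(k,c)$, where $c$ is the class of $j$. The sum at each node is an integer.

For $k=r,r-1,\dots,0$, replace the current point by a vertex of the polytope defined by three conditions:

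- all node sums are preserved;
- each variable lies between the floor and the ceiling of its current value;
- $VY^1,\dots,VY^k$ are preserved.

These polytopes are described by integer bounds and the original data, so every step takes polynomial time.

Consider the subgraph of fractional edges after step $k$. Its cycle space has dimension at most $k\tau$. Otherwise, some nonzero perturbation of these edges would preserve all node sums and all $k\tau$ value equations, and the point would not be a vertex. The subgraph also has no bridge, since the value of a bridge would be a signed sum of integers. Thus at most $k\tau$ fundamental cycles cover its edges. In particular, the point is integral after step $0$.

A cycle stays within one class, so it contains at most two variables of $Y^k$. After step $k$, the vector $Y^k$ therefore has its original value vector and at most $2k\tau$ fractional entries. Only these entries change later, each by less than $1$ in total. The bound follows from (7). ∎

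The second tool divides a bundle equally. It combines recursive halving, as in Bárány and Doerr [2], with a step that keeps the output short.

**Lemma 12.** *Let the classes have width $\delta$. Let $Y\in\mathbb N^\lambda$, and let $\mu$ be a binary-encoded power of two that divides all class counts of $Y$. In polynomial time, one can split $Y$ into $\mu$ integral bundles, listed with multiplicities, whose value vectors are within $3\tau\delta$ of $VY/\mu$.*

*Proof.* Lemma 11, applied to $Y/2$ and $Y/2$, gives two integral halves with equal class counts. Their errors are opposite, so both are at most $\tau\delta$. Continue recursively. Halving a bundle meant for $2^i$ agents changes the value per agent by at most $\tau\delta/2^{i-1}$. The total error is thus at most $2\tau\delta$, and the time is polynomial in $\mu$ and the input length.

To handle large $\mu$, put $\bar x=Y/\mu$ and consider the integral polytope
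$$T=\{x:\ \lfloor\bar x\rfloor\le x\le\lceil\bar x\rceil,\ Cx=C\bar x\}.$$
Write $\bar x$ as a convex combination of at most $\lambda+1$ vertices of $T\cap\{x:Vx=V\bar x\}$. If such a vertex has $f$ fractional entries, they lie in at most $f/2$ classes. Hence $f\le f/2+\tau$, that is, $f\le2\tau$. Decompose each such vertex further into at most $2\tau+1$ integer points of $T$ that agree with it on its integral entries. Both decompositions take polynomial time [12].

This gives a convex combination $\bar x=\sum_{i=1}^r\theta_iz^i$, where $r\le(\lambda+1)(2\tau+1)$ and each $z^i\in T$ is integral. By (7), $\|V(z^i-\bar x)\|_\infty\le\tau\delta$.

Let $\mu'$ be the least power of two with $\mu'\ge r$. If $\mu\le\mu'$, use halving. Otherwise, choose integers $0\le k_i\le\mu\theta_i$ with sum $\mu-\mu'$, which is possible since $\sum_i\lfloor\mu\theta_i\rfloor\ge\mu-r$. Output $k_i$ copies of each $z^i$. The remainder is an integer vector equal to $\mu'$ times a convex combination of the $z^i$. Its class counts are divisible by $\mu'$, and its value per agent is within $\tau\delta$ of $V\bar x$. Split it by halving. ∎

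We combine the two tools at different scales. Put $\delta=\varepsilon/\tau$ and partition $[0,1]^\tau$ into $K=\delta^{-\tau}$ grid cubes of side $\delta$. Subdivide these into cubes of side $\delta'=\delta/(\tau2^K)$. We take the cubes to be products of intervals from a partition of $[0,1]$, so they are convex and disjoint.

A good type belongs to the *coarse class* and the *fine class* of the cubes that contain its column of $V$. The number $K'$ of fine classes depends only on $\tau$ and $\varepsilon$. From now on, semi-integrality refers to the fine classes.

**Lemma 13.** *A semi-integral allocation, listed with multiplicities, can be turned in polynomial time into an integral allocation whose envy is larger by at most $8\varepsilon$.*

*Proof.* A *group* of level $h$ is a set of $2^h$ agents of one type whose combined bundle has all coarse counts divisible by $2^h$. Its *parity* is the vector of these counts divided by $2^h$, taken modulo $2$.

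Writing the multiplicities in binary partitions the agents into polynomially many groups. Whenever two groups have the same type, level, and parity, merge them into a group of the next level. At the end, each level has at most $\tau2^K$ groups. The average value vector of each group lies in the convex hull of the original value vectors of its type.

List the groups by increasing level, and apply Lemma 11 to their combined bundles, using the fine classes. A group of level $h$ has position at most $(h+1)\tau2^K$. Its average value vector therefore moves by at most
$$\frac{(h+1)\,\tau2^K\cdot\tau\delta'}{2^h}\le\tau\delta=\varepsilon.$$
The fine counts are unchanged, and hence so are the coarse counts. We can thus apply Lemma 12 to each group, using the coarse classes. This adds an error of at most $3\tau\delta=3\varepsilon$. Property $(\star)$ with $\rho=4\varepsilon$ completes the proof. ∎

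It remains to reduce the number of good types. Delete all types with zero supply. A *clustering* is a partition of the good types that refines the fine classes. Its *averaged instance* has one good type per cluster. This type has the total supply of the cluster, and its column is the supply-weighted average of the cluster's columns. By convexity, it stays in the same fine class.

Simply averaging each fine class would not work, because tiny differences between goods add up over a large bundle. The next lemma retains these differences exactly. It enumerates vertices in the same way as the vector partition algorithm of Onn and Schulman [21].

**Lemma 14.** *For fixed $\tau$ and $\varepsilon$, one can list in polynomial time a family of clusterings, each with a number of clusters bounded in terms of $\tau$ and $\varepsilon$, such that one of their averaged instances has a semi-integral allocation with envy at most the optimum $\mathrm{opt}$ of the given instance.*

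*Proof.* Apply Lemma 2, with the fine classes, to an optimal allocation. The agents then fall into $r\le\tau2^{K'}$ nonempty sets, each with a common type and bundle. Let $Y^1,\dots,Y^r$ be the combined bundles of these sets.

Let $M$ be the matrix $V$ extended by the rows that compute the fine counts. It has $d=\tau+K'$ rows and nonzero columns $M_j$. The point $(MY^1,\dots,MY^r)$ lies in the polytope
$$Z=\Big\{(MW^1,\dots,MW^r):\ W^i\ge0,\ \textstyle\sum_iW^i=\mathbf m\Big\}\subset\mathbb R^{dr}.$$
Each vertex of $Z$ is the unique maximizer of some linear functional $(c_1,\dots,c_r)$ that avoids all hyperplanes $\langle c_i-c_{i'},M_j\rangle=0$ with $i\ne i'$. The vertex is attained by giving the whole supply of each good type $j$ to the index $\pi(j)$ that maximizes $\langle c_i,M_j\rangle$.

The map $\pi$ is constant on each cell of this arrangement of at most $\lambda r^2$ hyperplanes. As $dr$ is fixed, the cells can be enumerated in polynomial time [9]. For every $r\le\tau2^{K'}$ and every sequence $\pi_0,\dots,\pi_{dr}$ of the resulting maps, we list one clustering. In it, two good types share a cluster if they share a fine class and each $\pi_k$ agrees on them. There are at most $K'r^{dr+1}$ clusters.

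By Carathéodory's theorem, $(MY^1,\dots,MY^r)$ is a convex combination, with rational weights $\theta_k$, of the vertices given by one such sequence. Put
$$W^i_j=m_j\sum_{k:\ \pi_k(j)=i}\theta_k.$$
Then $\sum_iW^i=\mathbf m$ and $MW^i=MY^i$. Within a cluster, $W^i$ contains the same fraction of the supply of every good type.

In the averaged instance, give set $i$ this fraction of each cluster, shared equally among its agents. Every agent keeps her value vector and her fine counts. The allocation is therefore semi-integral and has envy at most $\mathrm{opt}$. ∎

*Proof of Lemma 10.* Run Lemma 9 on the averaged instance of every clustering from Lemma 14. By Lemmas 14 and 13, one of these instances has an integral allocation with envy at most $\mathrm{opt}+8\varepsilon$. The best allocation found thus has envy at most $\mathrm{opt}+13\varepsilon$.

Now replace each unit of a cluster $B$ by $m_j/\sum_{j'\in B}m_{j'}$ units of every good type $j\in B$. This gives a semi-integral allocation of the given instance with the same value vectors. Lemma 13 turns it into an integral allocation with envy at most $\mathrm{opt}+21\varepsilon$. ∎

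*Proof of Theorem 7.* Lemmas 8 and 9 give part (b) with error $7\varepsilon v_{\max}$.

For part (a), form the offset instance of Lemma 8 and round every offset in $[0,1]$ down to a multiple of $\varepsilon$. Keep the number of coins unchanged. This changes the envy of each allocation by at most $\varepsilon$. After merging agent types that have become equal, only a fixed number remain, so Lemma 10 applies.

Distribute the bundles of each merged type arbitrarily among its original types. Then compute the payments from the coins and the *true* budgets, as in Lemma 8. The outcome is budget-feasible, and its envy is at most $\mathrm{OPT}+(2+2+21)\varepsilon v_{\max}$. Replacing $\varepsilon$ by $\varepsilon/25$ proves both parts. ∎

**Remark 1.** Unless P = NP, three natural improvements of Theorem 7 are impossible. This holds already for zero budgets, where envy is an integer.

- With an unbounded number of valuations, no $\varepsilon<1$ is achievable, since deciding envy-freeness is NP-hard for binary valuations [1].
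- In part (a), the time cannot be polynomial in $1/\varepsilon$. Taking $\varepsilon=1/(2v_{\max})$ with identical agents would solve the strongly NP-hard 3-Partition problem.
- In part (b), the time cannot be polynomial in $\log(1/\varepsilon)$, even for $\tau=2$ and $\lambda=3$, by Theorem 3(b).

### 4.4 When agents have identical budgets

With equal budgets, the error can be moved from the envy to the payments.

**Corollary 15.** *For a fixed number $\tau$ of valuations and fixed $\varepsilon>0$, an exactly envy-free outcome with nonnegative payments of total at most $S^*+\varepsilon nv_{\max}$ can be computed in polynomial time. If $\lambda$ is also fixed, the time is polynomial in $L$ and $1/\varepsilon$.*

Subtracting the average payment gives an envy-free, budget-balanced outcome in which nobody pays more than $S^*/n+\varepsilon v_{\max}$. No common budget below $S^*/n$ suffices.

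*Proof.* We have $S^*\le nv_{\max}$ by [5]. Run Theorem 7 for each common budget $b\in\{0,\varepsilon v_{\max},2\varepsilon v_{\max},\dots,v_{\max}\}$, after scaling to integers. One choice satisfies $S^*/n\le b\le S^*/n+\varepsilon v_{\max}$ and yields envy $e\le\varepsilon v_{\max}$. It suffices to turn any budget-feasible outcome with envy $e$ into an envy-free outcome with subsidy at most $n(b+\tau e)$. We then keep the cheapest result and rescale $\varepsilon$.

Put $u_s=\max_a(v_sx_a+p_a)$ and $c_{a,s}=u_s-v_sx_a-p_a\ge0$. Then $c_{a,s}\le e$ for $a\in A_s$. Reassign the pairs $(x_a,p_a)$ to the types, $n_s$ pairs to type $s$, so as to minimize the total cost $c$. With multiplicities, this is a transportation problem of polynomial size. Duality gives numbers $y_s$ with minimum $0$ such that each pair $a$ goes to a type minimizing $c_{a,s}+y_s$.

Suppose that the sorted numbers $y_s$ have a gap larger than $e$. Every pair originally held by a type below the gap must then be assigned below the gap. These pairs fill all places there, so all other pairs are assigned above the gap. We can therefore lower all $y_s$ above the gap equally, until it has size $e$, without violating the minimizing property. After doing so for every gap, $0\le y_s\le(\tau-1)e$ for all $s$.

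Put $q_a=\min_s(c_{a,s}+y_s)\in[0,\tau e]$, and attach the payment $p_a+b+q_a\ge0$ to the bundle $x_a$. Type $s$ values every new pair at most $u_s+y_s+b$, with equality for the pairs assigned to it. The outcome is thus envy-free, and its payments total at most $n(b+\tau e)$. ∎

## 5 Discussion

With binary multiplicities, two agent types and two good types already make exact envy-freeness with payments NP-complete. Yet for any fixed number of agent types, the minimum envy can be approximated to any fixed fraction of the largest value of a good, however many kinds of goods there are.

Two limitations suggest further work. First, the exponent in Theorem 7(a) grows extremely fast with the number of valuations and with $1/\varepsilon$, so the scheme is not practical. We do not know whether the exponent can be made an absolute constant. Second, our averaging arguments need a bounded number of distinct budgets above $v_{\max}$. It remains open whether a fixed number of valuations alone suffices.
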